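\documentclass[12pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathcal A}
\newcommand{\cS}{\mathcal S}
\newcommand{\cC}{\mathcal C}
\newcommand{\cR}{\mathcal R}
\newcommand{\cK}{\mathcal K}
\newcommand{\sH}{\mathsf H}

\title{Best-Subset Selection in Generalized Linear Models:\\ A Polynomial-Time Oracle Inequality\\ for Every Exponential Family}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exhaustive best-subset selection satisfies an oracle inequality in every generalized linear model, whatever its variance function and whether or not the model is correct. Guarantees for efficient substitutes rely on curvature bounds for the likelihood, or on special families and designs. We give a polynomial-time algorithm that satisfies the same inequality, up to logarithmic factors, for every exponential family of any fixed dimension. This includes Poisson, gamma, multinomial and multi-response regression. The conditional law of the response is arbitrary, no curvature bound is assumed, and the magnitudes of the coefficients and responses enter only through their logarithms. Apart from a bound on their size, the predictors need only retain some randomness given one another. They may be discrete and may share any number of latent factors. We also prove exact support recovery, and give a one-variable Poisson model in which our risk is $O(\log^3n/n)$ while the LASSO is inconsistent for every value of its tuning parameter.
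\end{abstract}

\section{Introduction}

A generalized linear model (GLM) relates a response to its predictors through the natural parameter of an exponential family \cite{MN}. We allow the response to be a vector. Let $\nu$ be a $\sigma$-finite measure on $\R^d$ and put $b(t)=\log\int e^{t^\top y}d\nu(y)$. When $b(t)<\infty$, let $P_t$ be the law with density $f_t(y)=\exp\{t^\top y-b(t)\}$. Given independent copies $(x_1,y_1),\dots,(x_n,y_n)$ of $(x,y)\in\R^p\times\R^d$, the model describes $y$ given $x$ by $P_{\theta_\beta(x)}$, where
\[
\theta_\beta(x)=\beta_0+\sum_{j=1}^p x_j\beta_j,\qquad \beta_j\in\R^d .
\]
Linear, logistic and Poisson regression have $d=1$. Multinomial regression, multi-response regression, and gamma regression with unknown shape have $d>1$.

When $p$ is large, one looks for a model with few predictors. Best-subset selection solves
\begin{equation}\label{eq:bss}
\min_\beta\ \sum_{i=1}^n\{b(\theta_\beta(x_i))-y_i^\top\theta_\beta(x_i)\}\quad\text{subject to}\quad\|\beta\|_0\le s,
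\end{equation}
where $\|\beta\|_0=\#\{j\ge1:\beta_j\ne0\}$, and chooses $s$ by an information criterion. Its guarantee needs almost no assumptions. Let $Q_x$ be the true law of $y$ given $x$, let $h$ be the Hellinger distance, and put $\cK(\beta)=\E\,\mathrm{KL}(Q_x\|P_{\theta_\beta(x)})$. If the coefficients are written with $O(\log R)$ digits, a suitable criterion gives
\begin{equation}\label{eq:benchmark}
\E\,h^2(Q_x,P_{\theta_{\hat\beta}(x)})\le C\min_\beta\Big\{\cK(\beta)+\frac{(1+\|\beta\|_0)\,d\log(pR)}{n}\Big\}
\end{equation}
for every $b$ \cite{BC,Z06}. For $d=1$, the $\rho$-estimators of \cite{BaCh} give related bounds that are also robust. Neither approach comes with an efficient algorithm, and \eqref{eq:bss} is NP-hard already for least squares \cite{Nat}.

One line of work replaces the constraint by a continuous penalty. The LASSO and its nonconvex relatives attain the rate $s\log p/n$ under restricted strong convexity of the loss or restricted eigenvalues of the Fisher information \cite{vdG,Bach,KSST,NRWY,LW}. These conditions involve the family and the unknown coefficients as well as the predictors. When they are derived from assumptions on the predictors, the constants typically deteriorate exponentially in the size of the linear predictor. Without them, the standard bounds grow polynomially with $\|\beta\|_1$ \cite{SSZ,KM}.

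A second line attacks \eqref{eq:bss} by greedy search or thresholding, with guarantees that depend polynomially on a restricted condition number of the loss \cite{SSZ,BRB,JTK,AS}. Our starting point is the paper of Zhu, Zhu, Tang, Chen, Lin and Wang \cite{Zhu23}, which extends splicing \cite{Zhu20} to GLMs. They prove support recovery in polynomial time when $c_0\le b''\le1/c_0$, the predictors are nearly orthogonal, and $s=O((n/\log p)^{1/4})$. One of their sufficient conditions takes $c_0\ge0.9$. Their experiments go much further. They use equicorrelated predictors, Poisson and multiple responses, and logistic models in which $b''$ varies over more than ten orders of magnitude.

Bounded curvature has been avoided in special cases. Matsumoto and Mazumdar \cite{MM} obtain nearly optimal rates for sparse binary GLMs with standard Gaussian predictors at every signal strength. Sparse halfspaces can be learned efficiently under isotropic log-concave designs \cite{ZSA}, and to constant accuracy under unconcentrated Boolean designs \cite{LS}. Without sparsity, the maximum likelihood estimator has been studied under Gaussian designs for logistic \cite{CLM} and Poisson \cite{LR} regression. These works leave a general question open. Is there a condition on the predictors alone under which \eqref{eq:benchmark} can be attained in polynomial time for all GLMs?

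\subsection{Our Proposal and Contributions}

We show that there is. The condition is that a linear combination of some predictors cannot be determined from the others. Our algorithm never needs the Fisher information at the truth to be well conditioned. It uses the curvature of $b$ at the \emph{current sparse fit}. That curvature is a function of the selected predictors, so the omitted predictors are still random once it is fixed. If the total curvature is large, the data therefore bound the omitted coefficients in some direction of $\R^d$, and the search can be narrowed. If it is small, the fit is already accurate.

The contributions are as follows.
\begin{itemize}
\item We prove \eqref{eq:benchmark} for a polynomial-time estimator, for every exponential family and an arbitrary true conditional law (Theorems~\ref{thm:oracle} and~\ref{thm:time}). For fixed $d$ and fixed design constants, the complexity term grows by the factor $\log n\log R$, and $\cK(\beta)$ is multiplied by an absolute constant. We know of no earlier result of this kind for vector-valued families, even with independent Gaussian predictors.
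\item When the model is correct, we recover its support exactly (Theorem~\ref{thm:support}). Curvature bounds and near orthogonality are not needed, and the sparsity may be as large as $n$ divided by a polylogarithmic factor.
\item We show that the LASSO has no such guarantee, even with one relevant predictor and independent signs as the design (Proposition~\ref{prop:lasso}).
\end{itemize}

Several tools are borrowed: Maurey's sparsification \cite{Pis}, certificates from the ellipsoid method \cite{PR,NOR}, the basis exchange used for barycentric spanners \cite{AK}, and Lepski's rule \cite{Lep}. Freeing the selected variables from the penalty in stages goes back to multi-stage convex relaxation \cite{Z10}. Conditional randomness of the predictors is a familiar hypothesis in learning graphical models \cite{KM}. The new ingredient is the shifted residual of Section~\ref{sec:fixed} and the inequality it satisfies (Lemma~\ref{lem:key}).

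\subsection{Organization and Notations}

Section~\ref{sec:alg} describes the algorithm. Section~\ref{sec:theory} states its guarantees and outlines their proofs. Section~\ref{sec:impl} constructs two subroutines, and Section~\ref{sec:examples} gives examples. Complete proofs are in Section~\ref{sec:proofs}, and Section~\ref{sec:end} concludes.

We set $x_{i0}=1$. For an array $\beta=(\beta_0,\dots,\beta_p)$ with blocks in $\R^d$, $\|\beta\|_1$ is the sum of the absolute values of all entries, and $\langle\Psi,\beta\rangle=\sum_j\Psi_j^\top\beta_j$. Standard basis vectors are written $e_l$. We normalize $h^2(P,Q)=1-\int\sqrt{dP\,dQ}\le1$. We put $\cK(\beta)=\infty$ unless $b(\theta_\beta(x))<\infty$ almost surely. The symbols $c,C,C_1,C_2$ denote positive absolute constants, and $n\ge3$.

\section{Algorithm}\label{sec:alg}

We first treat a given sparsity level $s$ and then choose $s$ from the data. The algorithm receives the numbers $\kappa\le1\le M$ and the integer $R\ge n$ of Section~\ref{sec:assume}. With $C_1$ and $C_2$ sufficiently large, put
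\begin{equation}\label{eq:par}
\varrho=\frac{600d}{\kappa},\qquad k_s=C_1\frac{d^8M^2}{\kappa^2}\,s\log n\log R,\qquad m_s=C_2\frac{d^3}{\kappa}\,k_s\log(pR).
\end{equation}
Thus $m_s=sm_1$. We only use integers $s\ge1$ with $m_s\le n$. Fitted coefficients will lie in the finite set $\mathbb L=R^{-8}\mathbb Z\cap[-R^5,R^5]$. The algorithm returns zero unless
\begin{equation}\label{eq:size}
\max_{i,j}|x_{ij}|\le M\quad\text{and}\quad\sum_i\|y_i\|_2^2\le R^4 .
\end{equation}

\subsection{Shifted Residual Method For GLM}\label{sec:fixed}

The function $b$ is closed and convex, but it may be infinite. We work with its Moreau envelope
\[
b_R(t)=\min_u\Big\{b(u)+\tfrac12R^4\|t-u\|_2^2\Big\},
\]
and write $\Pi(t)$ for the minimizer. The envelope is convex, satisfies $b_R\le b$, and has the $R^4$-Lipschitz gradient $R^4(t-\Pi(t))$. The fitted law at $x$ is $P_{\Pi(\theta_\beta(x))}$, which is always defined. The risk of a fit and the empirical discrepancy between two fits are
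\[
\cR(\beta)=\E_x\,h^2(Q_x,P_{\Pi(\theta_\beta(x))}),\qquad
\sH(\beta,\beta')=\sum_{i=1}^nh^2(P_{\Pi(\theta_\beta(x_i))},P_{\Pi(\theta_{\beta'}(x_i))}).
\]
We define $\sH(Q,\beta)$ in the same way, with $Q_{x_i}$ as the first law. Note that $\sqrt{\sH}$ satisfies the triangle inequality. Also $\sH(\beta,\beta')$ is computable, since
\begin{equation}\label{eq:hell}
h^2(P_t,P_u)=1-\exp\{b(\tfrac{t+u}2)-\tfrac12b(t)-\tfrac12b(u)\}.
\end{equation}

The state of the algorithm is an active set $\A\ni0$ together with a basis $g_1,\dots,g_d$ of $\R^d$. Let $z_1,\dots,z_d$ be the dual basis, so that $v=\sum_l(z_l^\top v)g_l$ for all $v$. The basis defines the dual pair of norms
\[
\|t\|_g=\sum_l|g_l^\top t|,\qquad\|v\|_*=\max_l|z_l^\top v|.
\]
The unit ball of $\|\cdot\|_g$ has the vertices $\pm z_l$. It is the resolution at which the algorithm currently works. For a target $\beta^*$, the omitted signal in direction $v$ is the seminorm
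\[
\sigma_\A(v)=\Big(\sum_{j\notin\A}(v^\top\beta_j^*)^2\Big)^{1/2}.
\]
We call the state \emph{valid} if $\sigma_\A(g_l)\le\varrho$ for every $l$. If the state is valid, $\|\beta^*\|_0\le s$ and $\|\beta^*\|_1\le R$, then by Cauchy--Schwarz $\beta^*$ belongs to the polytope
\[
\cC=\Big\{\beta:\ \|\beta\|_1\le R,\quad\sum_{j\notin\A}|g_l^\top\beta_j|\le\varrho\sqrt s\ \text{ for all }l\Big\}.
\]

For $t\in\R^d$, choose the vertex $z\in\{\pm z_1,\dots,\pm z_d\}$ for which
\[
\Delta(t)=\nabla b_R(t+z)-\nabla b_R(t)
\]
has the largest norm $\|\cdot\|_*$, breaking ties by a fixed rule. Put $\omega(t)=1/\max\{1,\|\Delta(t)\|_*\}$. Two quantities are attached to a fit $\bar\beta$ with linear predictors $t_i=\theta_{\bar\beta}(x_i)$.
\begin{itemize}
\item Sensitivity: the effective number of observations whose fitted law changes appreciably at the current resolution,
\begin{equation}\label{eq:W}
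W=\sum_{i=1}^n\|v_i\|_*,\qquad v_i=\omega(t_i)\Delta(t_i).
\end{equation}
\item Shifted residual: the residual about the midpoint of two nearby means, together with its score,
\begin{equation}\label{eq:Psi}
\psi_i=\omega(t_i)\{y_i-\nabla b_R(t_i)-\tfrac12\Delta(t_i)\},\qquad\Psi_j=\sum_{i=1}^nx_{ij}\psi_i .
\end{equation}
\end{itemize}

The score $\Psi$ need not be the gradient of any loss, so we use cutting planes in place of descent. Section~\ref{sec:impl} provides two subroutines. The first, $\mathrm{Round}(\tilde\beta,\Psi)$, replaces $\tilde\beta\in\cC$ by a sparse array with nearly the same linear predictors, without decreasing $\langle\Psi,\cdot\rangle$. The second queries points $\tilde\beta^r\in\cC$, receives answers $F^r$, and returns a probability vector $\pi$ with
\begin{equation}\label{eq:cert}
\sum_r\pi_r\langle F^r,\beta-\tilde\beta^r\rangle\le1\qquad\text{for all }\beta\in\cC .
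\end{equation}
Algorithm~\ref{alg:fixed} combines them. The dual basis is recomputed whenever the basis changes.

\begin{algorithm}[htbp]
\caption{Subset selection for a given sparsity level $s$}\label{alg:fixed}
\begin{algorithmic}[1]
\STATE $\A\leftarrow\{0\}$, and $g_l\leftarrow e_l/R$ for $l=1,\dots,d$.
\LOOP
\STATE While $|z_l^\top e_{l'}|>2R$ for some $l,l'$, replace $g_l$ by $e_{l'}/R$.\label{st:reset}
\STATE Run the cutting-plane subroutine on $\cC$ to obtain $\pi$. At the query $\tilde\beta^r$:\label{st:cut}\\
\quad let $\bar\beta^r=\mathrm{Round}(\tilde\beta^r,0)$ and compute $v_i^r,W^r,\Psi^r$ from \eqref{eq:W}--\eqref{eq:Psi} at $\bar\beta^r$;\\
\quad store $\beta^r=\mathrm{Round}(\tilde\beta^r,\Psi^r)$ and answer $F^r=\Psi^r/(W^r+m_s)$.
\IF{the set $\mathcal I=\{r:W^r\le m_s\}$ has $\pi(\mathcal I)\ge1/2$}
\STATE Return $\hat\beta_s$, a minimizer of $\sum_{r\in\mathcal I}\pi_r\sH(\beta,\beta^r)$ over $\beta\in\{\beta^r:r\in\mathcal I\}$.\label{st:out}
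\ENDIF
\STATE Add to $\A$ every $j$ with $\pi\{r:\bar\beta_j^r\ne0\}>1/(24d^2)$.\label{st:add}
\STATE For each $l$, let $u_l=\sum_r\pi_r(W^r+m_s)^{-1}\sum_i\mathrm{sign}(z_l^\top v_i^r)\,v_i^r$.
\STATE For an $l$ maximizing $z_l^\top u_l$, replace $g_l$ by a point of $\mathbb L^d$ nearest to $12d\,u_l$.\label{st:swap}
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{remark}
At a coarse resolution, $b$ may look piecewise linear, as $\log(1+e^t)$ does. If the fit is near a kink and the truth lies on the same side, the ordinary residual is close to zero however far apart they are. The shift by $\Delta/2$ makes displacements to both sides visible. The weight $\omega$ prevents a few observations with very large curvature from dominating. Both depend only on the predictors used by $\bar\beta$.
\end{remark}

\begin{remark}
The map $\Pi$ keeps fitted parameters in the domain of $b$, which matters for families such as the gamma. It moves $t$ by $R^{-4}\nabla b_R(t)$, that is, by $R^{-4}$ times the fitted mean when $\Pi(t)$ is interior to the domain.
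\end{remark}

\subsection{Adaptive Best-Subset Selection}

Neither the best sparsity level nor the approximation error is known in advance. Algorithm~\ref{alg:adapt} adapts to both by comparing the fits at different levels.

\begin{algorithm}[htbp]
\caption{Adaptive subset selection}\label{alg:adapt}
\begin{algorithmic}[1]
\STATE Let $\mathcal G$ be the set of $s\in\{1,2,4,\dots\}$ with $m_s\le n$. If $\mathcal G$ is empty, return zero.
\STATE Compute $\hat\beta_s$ by Algorithm~\ref{alg:fixed} for every $s\in\mathcal G$.
\STATE Let $\hat s$ be the least $s\in\mathcal G$ with $\sH(\hat\beta_s,\hat\beta_{s'})\le480m_{s'}$ for all $s'\ge s$ in $\mathcal G$.
\STATE Return $\hat\beta=\hat\beta_{\hat s}$.
\end{algorithmic}
\end{algorithm}

These fits may contain irrelevant predictors. To remove them, we use an analogue of the backward sacrifice of \cite{Zhu23}. Let $\hat\beta_s^{(-j)}$ be the output of Algorithm~\ref{alg:fixed} when predictor $j$ is deleted from the data, and set
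\begin{equation}\label{eq:back}
\hat\A_s=\{j\ge1:\ (\hat\beta_s)_j\ne0,\ \ \sH(\hat\beta_s,\hat\beta_s^{(-j)})>480m_s\}.
\end{equation}

\section{Theoretical Guarantees}\label{sec:theory}

\subsection{Assumptions}\label{sec:assume}

\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} For every $\cS\subset\{1,\dots,p\}$ and almost every value of $x_\cS$,
\[
\E\big[\min\{1,|u^\top x-t|\}\,\big|\,x_\cS\big]\ge\kappa
\]
for all $t\in\R$ and all unit vectors $u$ supported outside $\cS$.
\end{enumerate}
This is a conditional form of a lower eigenvalue bound. Some condition on the design is to be expected, since ill-conditioning obstructs efficient sparse estimation even in linear models \cite{ZWJ}. No upper eigenvalue bound or irrepresentability condition is imposed.

\begin{proposition}\label{prop:design}
Let $0<\tau\le1$. Assumption \ref{A1} holds in each of the following cases.
\begin{enumerate}[label=(\roman*)]
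\item Given some latent variable, the coordinates of $x$ are independent, with variances at least $\tau^2$ and kurtoses at most $K$, where $K\ge3$. Here $\kappa=\tau/(30K)$.
\item The vector $x\in\{\pm1\}^p$ is a Markov random field of maximum degree $D$, and $\mathrm{Var}(x_j\mid x_{-j})\ge\tau^2$ for all $j$. Here $\kappa=\tau^3/(120\sqrt{D+1})$.
\end{enumerate}
\end{proposition}

In case (i) the latent variable is unobserved and arbitrary. This case covers any random vector perturbed by independent noise, and hence factor models with any number of factors. It covers every Gaussian design with covariance at least $\tau^2I$, including the equicorrelated design of \cite{Zhu23}.

\begin{enumerate}[label=(A\arabic*),start=2]
\item\label{A2} $\mathbb P(\|x\|_\infty>M)\le n^{-2}$.
\end{enumerate}
For bounded predictors $M$ is a constant. For standardized sub-Gaussian coordinates, $M^2=O(\log(np))$.

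\begin{enumerate}[label=(A\arabic*),start=3]
\item\label{A3} $\E\|y\|_2^2\le R^2$, and some $P_{t_0}$ with $\|t_0\|_2\le R$ has a mean of norm at most $R$.
\end{enumerate}
This only fixes the numerical range of the problem. The risk and the running time depend on $R$ through $\log R$.

\subsection{Statistical Guarantees: Oracle Inequality and Support Recovery}

The first result concerns a given sparsity level. Its target $\beta^*$ need not be the truth.

\begin{lemma}\label{lem:main}
Assume \ref{A1}--\ref{A3}, and fix $\beta^*$ with $\|\beta^*\|_1\le R$ and $\cK(\beta^*)<\infty$. There are a random variable $E\ge0$ with $\E E\le4n\cK(\beta^*)$, and an event of probability at least $1-6/n$, on which
\[
\sH(Q,\hat\beta_s)\le120m_s\qquad\text{for all }s\ge\|\beta^*\|_0\text{ with }E\le m_s\le n .
\]
On this event the same bound holds for $\hat\beta_s^{(-j)}$ whenever $\beta_j^*=0$.
\end{lemma}

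\begin{theorem}[Oracle Inequality]\label{thm:oracle}
Assume \ref{A1}--\ref{A3}. For every exponential family and every conditional law $Q$, the output of Algorithm~\ref{alg:adapt} satisfies
\[
\E\,\cR(\hat\beta)\le C\inf_{\|\beta\|_1\le R}\Big\{\cK(\beta)+\frac{d^{11}M^2}{\kappa^3}\cdot\frac{(1+\|\beta\|_0)\log n\,\log R\,\log(pR)}{n}\Big\}.
\]
If $Q_x=P_{\theta_{\beta^*}(x)}$ with $\|\beta^*\|_1\le R$ and $\|\beta^*\|_0\le s^*$, where $s^*\ge1$, then with probability at least $1-6/n$,
\[
\cR(\hat\beta)\le Cm_{s^*}/n\qquad\text{and}\qquad\|\hat\beta\|_0\le2k_{s^*}.
\]
\end{theorem}

Suppose that $d,M,\kappa$ are fixed and that the coefficients and responses have size polynomial in $n$. The rate in a correct model is then $s^*\log^2n\log(np)/n$, uniformly over all families. This is optimal up to logarithmic factors, because Gaussian linear regression already requires $s^*\log(p/s^*)/n$ \cite{RWY}.

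Without curvature bounds, the size of a coefficient does not determine whether it affects the response. We therefore measure the signal of predictor $j$ by $\eta_j=\inf\{\cR(\beta):\beta_j=0\}$.

\begin{theorem}[Best-Subset Recovery]\label{thm:support}
Assume \ref{A1}--\ref{A3}. Let $Q_x=P_{\theta_{\beta^*}(x)}$ with $\|\beta^*\|_1\le R$, and put $\A^*=\{j\ge1:\beta_j^*\ne0\}$. Suppose that $|\A^*|\le s$, $m_s\le n$, and $\eta_j\ge2200m_s/n$ for all $j\in\A^*$. Then the set \eqref{eq:back} satisfies
\[
\mathbb P(\hat\A_s=\A^*)\ge1-6/n .
\]
\end{theorem}

For comparison, let $d=1$ and $b''\ge c_0$ with $c_0\le1$. Then \eqref{eq:hell} gives $h^2(P_t,P_u)\ge\frac{c_0}{16}\min\{1,(t-u)^2\}$. Conditioning on $x_{-j}$ and using \ref{A1} gives $\eta_j\ge\frac{c_0\kappa^2}{16}\min\{1,(\beta_j^*)^2\}$. In that setting, our signal condition is the one in \cite{Zhu23} up to logarithmic factors.

\subsection{Computational Properties}

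We count arithmetic operations and evaluations of $b$ and $\Pi$. Evaluating $\Pi$ is a strongly convex problem in $d$ variables.

\begin{theorem}\label{thm:time}
Assume \ref{A3}. On every dataset, Algorithm~\ref{alg:fixed} changes its basis at most $6d\log_2R$ times, and all the arrays $\bar\beta^r,\beta^r$ have at most $k_s$ nonzero blocks. Algorithms~\ref{alg:fixed} and~\ref{alg:adapt} and the rule \eqref{eq:back} use an expected number of operations bounded by a fixed polynomial in $n$, $p$, $d$ and $\log R$.
\end{theorem}

The expectation is over the random sampling in $\mathrm{Round}$.

\subsection{A Sketch of the Proofs}

Convexity bounds $\langle\Psi^r,\beta^*-\tilde\beta^r\rangle$ from below by a weighted log-likelihood ratio, plus $\frac12\sum_i|v_i^\top(\theta_{\beta^*}(x_i)-t_i)|$, minus a multiple of $W^r$. The likelihood ratio controls the Hellinger loss. The vectors $v_i$ depend only on the set $\cS$ of predictors in use, so \ref{A1} applies to the second term. In a valid state this yields
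\[
\langle\Psi^r,\beta^*-\tilde\beta^r\rangle\ \ge\ 2\sH(Q,\beta^r)+\frac\kappa4\sum_i\sigma_{\cS}(v_i^r)-5(W^r+m_s).
\]
By \eqref{eq:cert}, both positive terms are $O(W^r+m_s)$ on average. If the sensitivity is usually small, the first term gives the risk bound. Otherwise the second term gives a direction in which the omitted signal is much smaller than the state guarantees. Exchanging this direction into the basis keeps the state valid and doubles the determinant, which can happen only $O(d\log R)$ times.

\section{Efficient Implementation: Details}\label{sec:impl}

\subsection{Sparse Rounding}

Put $N_0=\lceil72d^2M^2\varrho^2s\log(4n+4)\rceil$ and $N=d(N_0+1)$.

\begin{lemma}\label{lem:round}
Suppose that \eqref{eq:size} holds, that $\|g_l\|_2\le R^5$ and $\|z_l\|_\infty\le2R$ for all $l$, and that $|\A|+N\le k_s$. Given $\tilde\beta\in\cC$ and any array $\Psi$, one can find in expected polynomial time an array $\beta=\mathrm{Round}(\tilde\beta,\Psi)$ with entries in $\mathbb L$ and at most $N$ nonzero blocks outside $\A$, such that
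\[
\max_i\|\theta_\beta(x_i)-\theta_{\tilde\beta}(x_i)\|_g\le\tfrac12\qquad\text{and}\qquad\langle\Psi,\beta-\tilde\beta\rangle\ge0 .
\]
\end{lemma}

\begin{proof}
Let $B=\varrho\sqrt s$ and $\epsilon=1/(6dM)$. Fix $l$. For $j\notin\A$ put $\alpha_j=g_l^\top\tilde\beta_j$ and $\phi_j=z_l^\top\Psi_j$, so that $\|\alpha\|_1\le B$. Let $\alpha'$ be the average of $N_0$ independent vectors, each equal to $B\,\mathrm{sign}(\alpha_j)e_j$ with probability $|\alpha_j|/B$ and to zero with the remaining probability. By Hoeffding's inequality, the bounds
\[
\Big|\sum_{j\notin\A}x_{ij}(\alpha_j'-\alpha_j)\Big|\le\epsilon M\quad(i\le n),\qquad|\phi^\top(\alpha'-\alpha)|\le\epsilon\|\phi\|_\infty
\]
all hold except with probability $2(n+1)e^{-N_0\epsilon^2/(2B^2)}\le1/2$. Resample until they hold. Then add $\epsilon\,\mathrm{sign}(\phi_j)$ to $\alpha'_j$ at one index maximizing $|\phi_j|$, and call the result $\alpha^{(l)}$. Now $\phi^\top(\alpha^{(l)}-\alpha)\ge0$, and each of the first $n$ errors is at most $2\epsilon M=1/(3d)$.

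Set $\beta_j=\sum_l\alpha_j^{(l)}z_l$ for $j\notin\A$ and $\beta_j=\tilde\beta_j$ for $j\in\A$. Summing over $l$ gives $\langle\Psi,\beta-\tilde\beta\rangle\ge0$ and an error of at most $1/3$ in $\|\cdot\|_g$.

Finally, round each entry to a multiple of $R^{-8}$, upward if the corresponding entry of $\Psi$ is positive and downward otherwise. Zero entries stay zero, and the inner product does not decrease. Since $m_s\le R$, each of $6$, $M$, $d^2k_s$ and $d(B+1)$ is at most $R$. The extra error is therefore at most $k_sMd^{3/2}R^{-3}\le1/6$. The entries are at most $2Rd(B+1)+1\le R^5$ in absolute value.
\end{proof}

\subsection{Cutting Planes with a Certificate}

The next lemma is a form of the accuracy certificates of \cite{NOR}. It requires no relation between the answers to different queries.

\begin{lemma}\label{lem:cut}
Suppose that $\|g_l\|_2\le R^5$ for all $l$, and that all answers have Euclidean norm at most $U$, where $U\ge1$. Then \eqref{eq:cert} can be achieved with a number of queries and operations polynomial in $p$, $d$ and $\log(RU)$.
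\end{lemma}

\begin{proof}
The set $\cC$ lies in the ball of radius $R$ and contains a ball of radius $(pR)^{-C}$. Put $\epsilon=1/(4RU)$ and run the central-cut ellipsoid method. If the center is outside $\cC$, cut with a violated constraint. Otherwise query the center $\tilde\beta^r$ and keep the halfspace $\langle F^r,\cdot-\tilde\beta^r\rangle\ge0$. If $F^r=0$, the point mass at $r$ satisfies \eqref{eq:cert} and we stop.

After polynomially many steps the ellipsoid has smaller volume than $\epsilon\cC$. For each $\beta\in\cC$, some point of $(1-\epsilon)\beta+\epsilon\cC$ has then been discarded. This point is in $\cC$, so it was discarded at a query. It is within distance $2\epsilon R$ of $\beta$, and hence
\[
\min_r\langle F^r,\beta-\tilde\beta^r\rangle\le2\epsilon RU=\tfrac12 .
\]
By the minimax theorem, some $\pi$ satisfies \eqref{eq:cert} with $1/2$ on the right. The polytope $\cC$ has a linear description with $O(pd)$ variables and constraints. So $\pi$ can be found by solving a linear program to accuracy $1/2$.
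\end{proof}

\section{Examples}\label{sec:examples}

In this section $d$, $M$ and $\kappa$ are treated as constants.

\subsection{Logistic and Multinomial Regression}

With $d+1$ classes, $y\in\{0,e_1,\dots,e_d\}$ and $b(t)=\log(1+\sum_le^{t_l})$. Any integer $R\ge\max\{n,\|\beta^*\|_1\}$ is admissible. The risk bound is thus polylogarithmic in the size of the coefficients. It allows rare classes and perfectly separated classes.

It also covers noiseless classification. Suppose the label is the index of the largest of $d+1$ affine scores. Suppose that these use $s$ predictors, that their coefficients have total absolute value $L$, and that the winner always leads by at least one. Subtracting the baseline score and multiplying by $\log(nd)$ gives a $\beta$ with $\cK(\beta)\le1/n$. At a misclassified point, the fitted probability of the true class is at most $1/2$, so $h^2\ge1-2^{-1/2}$. By Theorem~\ref{thm:oracle}, the expected classification error is
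\[
O\big(s\log n\,\log(nL)\log(npL)/n\big).
\]

\subsection{Poisson Regression}

Here $R$ must bound the counts in mean square, so $\log R$ is essentially their number of digits. The next result shows that the curvature conditions in the theory of the LASSO cannot simply be dropped.

\begin{proposition}\label{prop:lasso}
Let $p=n$, let the predictors be independent uniform signs, and let $y$ be Poisson with $\theta_{\beta^*}(x)=2(1+x_1)\log n$. With probability tending to one, for every $\lambda\ge0$, every minimizer $\beta$ of
\[
\sum_i\{e^{\theta_\beta(x_i)}-y_i\theta_\beta(x_i)\}+\lambda\sum_{j\ge1}|\beta_j|
\]
satisfies $\E_xh^2(Q_x,P_{\theta_\beta(x)})\ge c$.
\end{proposition}

In the same model, Theorem~\ref{thm:oracle} with $R=2n^4$ gives risk $O(\log^3n/n)$.

\subsection{Multi-Response and Gamma Regression}

Let a response $Y\in\R^r$ be Gaussian with mean $\alpha_0+\sum_jx_j\alpha_j$ and unknown covariance $\Sigma$. This is a GLM for $y=(Y,YY^\top)$, with natural parameter $(\Sigma^{-1}(\alpha_0+\sum_jx_j\alpha_j),-\Sigma^{-1}/2)$. Our bounds depend on the eigenvalues of $\Sigma$ only through their logarithms. In the same way, canonical gamma regression with unknown shape is a GLM for $y=(Y,\log Y)$.

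\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:time}}

We may assume \eqref{eq:size}. Replacing $g_l$ by $g$ multiplies the determinant of the basis by $z_l^\top g$. So each exchange in Step~\ref{st:reset} at least doubles its absolute value, and after that step $\|z_l\|_\infty\le2R$ for all $l$.

Consider Step~\ref{st:swap}. Since $b_R$ is convex with $R^4$-Lipschitz gradient,
\[
\|\Delta(t)\|_2^2\le R^4z^\top\Delta(t)\le R^4\|\Delta(t)\|_* .
\]
Hence $\|v_i^r\|_2\le R^2$ and $\|12d\,u_l\|_2\le12dnR^2\le12R^4$. The new basis vector therefore has norm at most $R^5$, and it differs from $12d\,u_l$ by at most $R^{-8}$ in each entry. This step is reached only when $\pi(\mathcal I)<1/2$, and then
\[
\sum_lz_l^\top u_l=\sum_r\pi_r\frac{\sum_i\sum_l|z_l^\top v_i^r|}{W^r+m_s}\ge\sum_r\pi_r\frac{W^r}{W^r+m_s}\ge\frac14 .
\]
The chosen $l$ has $z_l^\top u_l\ge1/(4d)$. So the determinant is multiplied by at least $3-2dR^{-7}\ge2$.

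The absolute determinant starts at $R^{-d}$ and never exceeds $R^{5d}$, by Hadamard's inequality. Thus there are at most $6d\log_2R$ exchanges. Since $\sum_{j\notin\A}\pi\{r:\bar\beta_j^r\ne0\}\le N$, Step~\ref{st:add} adds at most $24d^2N$ indices. By induction over the passes through the loop, we always have
\[
|\A|+N\le1+N+144d^3N\log_2R\le k_s,
\]
and Lemma~\ref{lem:round} applies at every call.

It remains to bound the answers $F^r$. Let $\mu_0$ be the mean of $P_{t_0}$ in \ref{A3}. By Jensen's inequality it is a subgradient of $b$ at $t_0$, so $\nabla b_R(t_0+R^{-4}\mu_0)=\mu_0$. The Lipschitz bound on $\nabla b_R$ and \eqref{eq:size} now show that every $F^r$ has norm at most $(pR)^C$, and Lemma~\ref{lem:cut} applies. Algorithm~\ref{alg:adapt} and the rule \eqref{eq:back} each call Algorithm~\ref{alg:fixed} at most $n+1$ times.\qed

\subsection{An Inequality for the Shifted Residual}

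\begin{lemma}\label{lem:key}
Let $a,t,t',y\in\R^d$ with $b(a)<\infty$ and $\|t'-t\|_g\le1$. Write $\Delta=\Delta(t)$, $\omega=\omega(t)$, $v=\omega\Delta$ and $\psi=\omega\{y-\nabla b_R(t)-\Delta/2\}$. Then
\[
\psi^\top(a-t')\ \ge\ \omega\log\frac{f_a(y)}{f_{\Pi(t')}(y)}+\frac12|v^\top(a-t)|-\frac52\|v\|_*-\frac{\|y\|_2^2}{2R^4}.
\]
\end{lemma}

\begin{proof}
Put $\delta=a-t$, $u=t'-t$ and $D=\|\Delta\|_*$. The function
\[
\Gamma(w)=b_R(t+w)-b_R(t)-\nabla b_R(t)^\top w
\]
is convex and nonnegative. Expanding the definitions gives
\begin{equation}\label{eq:id}
\omega^{-1}\psi^\top(a-t')=\{y^\top a-b_R(a)\}-\{y^\top t'-b_R(t')\}+\Gamma(\delta)-\Gamma(u)-\tfrac12\Delta^\top(\delta-u).
\end{equation}
At each vertex $w$ of the unit ball, $\Gamma(w)\le\nabla\Gamma(w)^\top w\le D$ by the choice of $\Delta$. By convexity, $\Gamma(u)\le D$. At the chosen vertex $z$ we have $\nabla\Gamma(z)=\Delta$, so
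\[
\Gamma(\delta)\ge\Gamma(z)+\Delta^\top(\delta-z)\ge\Delta^\top\delta-D .
\]
As $\Gamma\ge0$, it follows that $\Gamma(\delta)\ge(\Delta^\top\delta)_+-D$. Also $|\Delta^\top u|\le D$. The last three terms of \eqref{eq:id} therefore sum to at least $\frac12|\Delta^\top\delta|-\frac52D$.

For the first two terms, use $b_R(a)\le b(a)$ and, with $w=t'-\Pi(t')$,
\[
y^\top t'-b_R(t')=\log f_{\Pi(t')}(y)+y^\top w-\tfrac12R^4\|w\|_2^2\le\log f_{\Pi(t')}(y)+\frac{\|y\|_2^2}{2R^4}.
\]
Multiplying by $\omega\le1$ completes the proof.
\end{proof}

\subsection{Deviation Bounds}

Fix $\beta^*$ as in Lemma~\ref{lem:main} and put $a_i=\theta_{\beta^*}(x_i)$. Since $\cK(\beta^*)<\infty$, the law $Q_x$ has a density $q_x$ with respect to $\nu$ for almost every $x$. Define
\[
Z_i=\log\frac{q_{x_i}(y_i)}{f_{a_i}(y_i)},\qquad K_i=\E[Z_i\mid x_i],\qquad E=\sum_i\{3K_i+(Z_i-1)_+\}.
\]
Let $\varphi(z)=z-1+e^{-z}$. We have $\E[e^{-Z_i}\mid x_i]\le1$, and so $\E[\varphi(Z_i)\mid x_i]\le K_i$. As $(z-1)_+\le\varphi(z)$, this gives $\E E\le4n\cK(\beta^*)$.

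We also need the inequality $e^{\min(z,1)}\le1+z+2\varphi(z)$. For $z\le0$ it follows from $e^z-1-z\le z^2/2\le\varphi(z)$. On $[0,1]$ it follows from $e^z-1-z\le(e-2)z^2$ and $\varphi(z)\ge z^2/e$. For $z\ge1$ the right side is increasing. Consequently
\begin{equation}\label{eq:trunc}
\E[e^{\min(Z_i,1)}\mid x_i]\le e^{3K_i}.
\end{equation}

A \emph{configuration of level $s$} consists of the following nonrandom objects:
\begin{itemize}
\item a basis of vectors in $\mathbb L^d$;
\item an index set $\cS\ni0$ with $|\cS|\le k_s$;
\item an array $\bar\beta$ with entries in $\mathbb L$, supported in $\cS$;
\item an array $\beta$ with entries in $\mathbb L$ and at most $k_s$ nonzero blocks.
\end{itemize}
Let $\Lambda_s$ be the logarithm of $n^2$ times the number of configurations. Then $\Lambda_s\le Cdk_s\log(pR)$, so the choice of $C_2$ ensures
\begin{equation}\label{eq:Lam}
d\varrho\Lambda_s\le m_s .
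\end{equation}
For a configuration, write $t_i=\theta_{\bar\beta}(x_i)$, $t_i'=\theta_\beta(x_i)$ and $\omega_i=\omega(t_i)$. Define $v_i$ and $W$ by \eqref{eq:W}.

\begin{lemma}\label{lem:dev}
With probability at least $1-6/n$, condition \eqref{eq:size} holds, and every configuration of every level $s$ with $m_s\le n$ satisfies:
\begin{enumerate}[label=(\alph*)]
\item $\sum_i\omega_i\log\{q_{x_i}(y_i)/f_{\Pi(t_i')}(y_i)\}\ge2\sH(Q,\beta)-2W-2\Lambda_s$;
\item $\sum_i\omega_iZ_i\le E+\Lambda_s$;
\item if $\sigma_\cS(g_l)\le\varrho$ for all $l$, then $\sum_i|v_i^\top(a_i-t_i)|\ge\frac\kappa2\sum_i\sigma_\cS(v_i)-d\varrho\Lambda_s$;
\item $\sH(Q,\beta)\ge\frac n2\cR(\beta)-\Lambda_s$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \ref{A2}, \ref{A3} and Markov's inequality, \eqref{eq:size} fails with probability at most $2/n$. There are at most $n$ levels. It therefore suffices to show that, for a fixed configuration, each of (a)--(d) fails with probability at most $e^{-\Lambda_s}$. In each case we apply Markov's inequality to a product of exponentials.

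(a) Condition on the predictors, and let $h_i^2=h^2(Q_{x_i},P_{\Pi(t_i')})$. Since $\omega_i\le1$, Jensen's inequality gives
\[
\E\Big[\Big(\frac{f_{\Pi(t_i')}(y_i)}{q_{x_i}(y_i)}\Big)^{\omega_i/2}\,\Big|\,x_i\Big]\le(1-h_i^2)^{\omega_i}\le e^{-\omega_ih_i^2}.
\]
So the sum in (a) is at least $2\sum_i\omega_ih_i^2-2\Lambda_s$, except with probability $e^{-\Lambda_s}$. For each $i$, either $\omega_i=1$ or $\|v_i\|_*=1$. Hence $\omega_ih_i^2\ge h_i^2-\|v_i\|_*$.

(b) In the same way, \eqref{eq:trunc} gives $\sum_i\omega_i\min(Z_i,1)\le3\sum_iK_i+\Lambda_s$. The remaining part is at most $\sum_i(Z_i-1)_+$.

(c) Condition on $x_{i,\cS}$ for all $i$. This fixes $t_i$ and $v_i$. Expanding $v_i$ in the basis gives $\sigma_\cS(v_i)\le d\varrho\|v_i\|_*\le d\varrho$. The variables
\[
T_i=\min\{|v_i^\top(a_i-t_i)|,\sigma_\cS(v_i)\}/(d\varrho)
\]
are thus conditionally independent and lie in $[0,1]$. Now $v_i^\top(a_i-t_i)$ is a constant plus $\sum_{j\notin\cS}(v_i^\top\beta_j^*)x_{ij}$, and the coefficient vector in this sum has norm $\sigma_\cS(v_i)$. By \ref{A1}, the conditional mean of $T_i$ is at least $\kappa\sigma_\cS(v_i)/(d\varrho)$. Every variable $T$ in $[0,1]$ satisfies $\E e^{-T}\le e^{-\E T/2}$, and (c) follows.

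(d) Apply the last inequality to the independent variables $h_i^2$, whose mean is $\cR(\beta)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:main}}

Work on the event of Lemma~\ref{lem:dev}. Fix $s\ge\|\beta^*\|_0$ with $E\le m_s\le n$, and write $m=m_s$. We show that the state remains valid and that the output is accurate.

Since $\sigma_\A(e_l/R)\le1$ for all $\A$ and $l$, the initial state is valid and Step~\ref{st:reset} preserves validity. Suppose the state is valid at Step~\ref{st:cut}, so that $\beta^*\in\cC$. Put $\cS_r=\A\cup\{j:\bar\beta_j^r\ne0\}$ and $V_r=W^r+m$.

\emph{Step 1: the basic inequality.} By the proof of Theorem~\ref{thm:time}, the current basis together with $(\cS_r,\bar\beta^r,\beta^r)$ is a configuration of level $s$. It satisfies the hypothesis of (c), because $\cS_r\supseteq\A$. Lemma~\ref{lem:round} gives $\|t_i'-t_i\|_g\le1$ and
\[
\langle\Psi^r,\beta^*-\tilde\beta^r\rangle\ge\langle\Psi^r,\beta^*-\beta^r\rangle=\sum_i\psi_i^\top(a_i-t_i').
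\]
Apply Lemma~\ref{lem:key} to each summand. The resulting weighted log-likelihood ratio is the sum in (a) minus the sum in (b). Using (a)--(c) and \eqref{eq:size}, we obtain
\[
\langle\Psi^r,\beta^*-\tilde\beta^r\rangle\ge2\sH(Q,\beta^r)+\frac\kappa4\sum_i\sigma_{\cS_r}(v_i^r)-\frac92W^r-\Big(E+3\Lambda_s+\frac{d\varrho\Lambda_s+1}2\Big).
\]
By \eqref{eq:Lam}, the last bracket is at most $2m$, so the subtracted terms total at most $5V_r$. Divide by $V_r$, average with respect to $\pi$, and use \eqref{eq:cert} at $\beta^*$. This gives
\begin{equation}\label{eq:two}
\sum_r\pi_r\frac{\sH(Q,\beta^r)}{V_r}\le3,\qquad\sum_r\frac{\pi_r}{V_r}\sum_i\sigma_{\cS_r}(v_i^r)\le\frac{24}\kappa .
\end{equation}

\emph{Step 2: if the algorithm continues, the new state is valid.} Let $\A'$ be the new active set and $l$ the index chosen in Step~\ref{st:swap}. Write $u_l=\sum_r\pi_ru^r$, where
\[
u^r=V_r^{-1}\sum_i\mathrm{sign}(z_l^\top v_i^r)v_i^r,\qquad\|u^r\|_*\le W^r/V_r\le1 .
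\]
For $j\notin\A'$, split
\[
u_l^\top\beta_j^*=\sum_r\pi_r\mathbf 1\{j\notin\cS_r\}(u^r)^\top\beta_j^*+\sum_r\pi_r\mathbf 1\{j\in\cS_r\}(u^r)^\top\beta_j^* .
\]
View each of the two sums as a vector indexed by $j\notin\A'$. The first has Euclidean norm at most $\sum_r\pi_r\sigma_{\cS_r}(u^r)$, which is at most $24/\kappa$ by \eqref{eq:two}. By Step~\ref{st:add}, the $j$th entry of the second is at most $\|\beta_j^*\|_g/(24d^2)$ in absolute value. Its norm is therefore at most $\sum_{l'}\sigma_\A(g_{l'})/(24d^2)\le\varrho/(24d)$.

Rounding $12d\,u_l$ to $\mathbb L^d$ changes $\sigma_{\A'}$ by at most $R^{-8}\|\beta^*\|_1\le1$. The new basis vector $g$ thus satisfies
\[
\sigma_{\A'}(g)\le\frac{288d}\kappa+\frac\varrho2+1\le\varrho .
\]
The other basis vectors keep their bounds, since $\A'\supseteq\A$.

\emph{Step 3: the output is accurate.} By Theorem~\ref{thm:time}, the algorithm eventually reaches Step~\ref{st:out}, and by induction it does so in a valid state. Let $\pi'$ be $\pi$ conditioned on $\mathcal I$. On $\mathcal I$ we have $V_r\le2m$ and $\pi'_r\le2\pi_r$, so \eqref{eq:two} gives
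\[
\sum_r\pi'_r\sH(Q,\beta^r)\le12m .
\]
By the triangle inequality, $\sum_{r,r'}\pi'_r\pi'_{r'}\sH(\beta^r,\beta^{r'})\le48m$. The output therefore satisfies $\sum_r\pi'_r\sH(\hat\beta_s,\beta^r)\le48m$. Hence $\sH(Q,\hat\beta_s)\le2\cdot12m+2\cdot48m=120m$.

If $\beta_j^*=0$, a run without predictor $j$ has the same target and produces configurations of the same kind. The argument applies to it on the same event.\qed

\subsection{Proofs of Theorems~\ref{thm:oracle} and~\ref{thm:support}}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Fix $\beta^*$ as in Lemma~\ref{lem:main}, and work on the event of Lemma~\ref{lem:dev}. Let $\bar s$ be the least element of $\{1,2,4,\dots\}$ with $\bar s\ge\|\beta^*\|_0$ and $m_{\bar s}\ge E$. Then
\[
m_{\bar s}\le2E+2(1+\|\beta^*\|_0)m_1 .
\]
We claim that $n\cR(\hat\beta)\le2162m_{\bar s}$ and $\|\hat\beta\|_0\le k_{\bar s}$. Both statements are immediate if $m_{\bar s}>n$, so assume $\bar s\in\mathcal G$.

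For $s'\ge\bar s$ in $\mathcal G$, Lemma~\ref{lem:main} and the triangle inequality give $\sH(\hat\beta_{\bar s},\hat\beta_{s'})\le480m_{s'}$. So $\hat s\le\bar s$, which gives the sparsity bound. By the definition of $\hat s$,
\[
\sH(Q,\hat\beta)\le\big(\sqrt{120}+\sqrt{480}\big)^2m_{\bar s}=1080m_{\bar s}.
\]
Part (d) of Lemma~\ref{lem:dev} now proves the claim.

Since $\cR\le1$, taking expectations gives
\[
\E\,\cR(\hat\beta)\le C\{\cK(\beta^*)+(1+\|\beta^*\|_0)m_1/n\}+6/n .
\]
The last term can be absorbed into the previous one. Insert \eqref{eq:par} and take the infimum over $\beta^*$. In a correct model, $E=0$ and $\bar s\le2s^*$, which gives the second assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:support}]
Here $E=0$. Work on the same event and write $m=m_s$. If $j\notin\A^*$, Lemma~\ref{lem:main} applies to both $\hat\beta_s$ and $\hat\beta_s^{(-j)}$. Their discrepancy is at most $480m$, so $j\notin\hat\A_s$.

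Let $j\in\A^*$. By part (d), every array $\beta$ with entries in $\mathbb L$, at most $k_s$ nonzero blocks and $\beta_j=0$ satisfies
\[
\sH(Q,\beta)\ge n\eta_j/2-m>1080m .
\]
Since $\sH(Q,\hat\beta_s)\le120m$, this forces $(\hat\beta_s)_j\ne0$. Applied to $\hat\beta_s^{(-j)}$, it gives
\[
\sH(\hat\beta_s,\hat\beta_s^{(-j)})>(\sqrt{1080}-\sqrt{120})^2m=480m .
\]
So $j\in\hat\A_s$.
\end{proof}

\subsection{Proofs of Propositions~\ref{prop:design} and~\ref{prop:lasso}}

\begin{proof}[Proof of Proposition~\ref{prop:design}]
(i) Condition on $x_\cS$ and on the latent variable, and put $T=u^\top x-t$. Then $T$ is a constant plus a centered sum of independent variables. This sum has variance at least $\tau^2$ and kurtosis at most $K$. Hence $\E T^2\ge\tau^2$ and $\E T^4\le8K(\E T^2)^2$. The Paley--Zygmund inequality gives $\mathbb P(|T|\ge\tau/2)\ge9/(128K)$, so $\E\min\{1,|T|\}\ge\tau/(30K)$. Now average over the latent variable.

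(ii) Color the graph properly with $D+1$ colors. Within the support of $u$, some color class carries at least a fraction $1/(D+1)$ of $\|u\|_2^2$. Given all other coordinates, those in this class are independent, with variances at least $\tau^2$ and kurtoses at most $4/\tau^2$. Apply the argument of (i) with $\tau/\sqrt{D+1}$ in place of $\tau$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lasso}]
The mean of $y$ is $n^4$ when $x_1=1$ and is $1$ when $x_1=-1$. Let $X_+$ consist of the rows of the $n\times n$ design matrix with $x_{i1}=1$. On those rows put $\zeta_i=(y_i-n^4)/n^2$. With probability tending to one,
\[
\sum_{i:\,x_{i1}=-1}y_i\le n,\qquad\|X_+^\top\zeta\|_2\ge n/2,\qquad\|X_+\|_{\mathrm{op}}^2\le5n .
\]
The first two bounds follow from Chebyshev's inequality, since $\|\zeta\|_2^2=(1/2+o_P(1))n$ and $\zeta$ is independent of columns $2,\dots,n$. The third is the standard bound on the norm of a square sign matrix. Assume all three, and let $\beta$ be a minimizer for some $\lambda$.

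On $\{x_1=1\}$, write $\theta_\beta(x)=4\log n+u^\top x/n^2$ with $u\in\R^n$. For Poisson laws, $h^2(P_a,P_t)=1-\exp\{-(e^{a/2}-e^{t/2})^2/2\}$. If $\|u\|_2\ge1/20$, then by Paley--Zygmund and symmetry $|u^\top x|\ge1/40$ with probability at least $3/16$ given $x_1=1$. The risk is then at least a constant.

So suppose $\|u\|_2<1/20$. Then $|u^\top x|\le\sqrt n$, and $\theta_\beta(x)=\beta_0-\beta_1+o(1)$ uniformly on $\{x_1=-1\}$. If $|\beta_0-\beta_1|>1$, the risk is again at least a constant.

It remains to exclude $|\beta_0-\beta_1|\le1$. In that case $\beta_1\ne0$, because $\beta_0+\beta_1=4\log n+o(1)$. Let $r_i=y_i-e^{\theta_\beta(x_i)}$, and note that $\sum_{i:\,x_{i1}=-1}|r_i|=O(n)$. The optimality conditions for $\beta_0$ and $\beta_1$ give $\sum_ir_i=0$ and
\[
\lambda=\Big|\sum_ir_ix_{i1}\Big|=2\Big|\sum_{i:\,x_{i1}=-1}r_i\Big|=O(n).
\]
The conditions for all the coordinates then give $\|X_+^\top r_+\|_\infty=O(n)$, where $r_+$ is the restriction of $r$ to the rows of $X_+$. By Taylor expansion, $r_+/n^2=\zeta-X_+u+O(1/n)$ entrywise. Therefore $\|X_+^\top(\zeta-X_+u)\|_2=O(\sqrt n)$. But this norm is at least $n/2-5n/20=n/4$, a contradiction for large $n$.
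\end{proof}

\section{Conclusion and Discussion}\label{sec:end}

When the predictors are conditionally nondegenerate, the oracle inequality of best-subset selection can be attained in polynomial time, up to logarithmic factors, in every exponential family. The curvature of the likelihood is then no obstacle to efficient sparse estimation or to support recovery.

The result has limits. The algorithm matches the statistical guarantee of \eqref{eq:bss} but does not compute its exact minimizer. It uses the ellipsoid method and large constants, and we make no claim about its practical speed. Assumption \ref{A1} concerns random predictors and is not implied by the fixed-design condition of \cite{Zhu23}. The powers of $d$ and $1/\kappa$ have not been optimized.

Two questions seem most worthwhile. The first is whether a fast local search such as splicing satisfies Theorem~\ref{thm:oracle}. The second is whether the theorem extends to noncanonical links and to the Cox model. There the curvature depends on the response, so the conditioning in Lemma~\ref{lem:dev}(c) is no longer available.

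\end{document}
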